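# Extra Averaging Is Almost Unavoidable: Tight Communication Bounds for Gossip-Based Optimization with Similar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents of a network hold similar data, decentralized methods such as `Network-SVRG` converge in a number of iterations that does not depend on the condition number $\kappa$. Each iteration, however, spends a number of mixing rounds proportional to $\log\kappa$. This factor is absent in the master/slave setting, and the known lower bounds under similarity do not explain it.

This paper determines how much of the factor can be removed by gossip algorithms, that is, by methods that alternate multiplications by the mixing matrix with an unlimited number of local gradient steps and local solves. Suppose the homogeneity parameter is of the order of the strong convexity parameter, and let $\alpha_0$ be the mixing rate. For ill-conditioned problems, the optimal number of rounds is
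$$\Theta\left(\frac{\log\kappa}{\log\log\kappa}\cdot\frac{\log(1/\varepsilon)}{\sqrt{1-\alpha_0}}\right).$$
We also obtain the sharp rate for all smaller homogeneity parameters. The lower bound uses a common convex loss that recognizes, from the residual consensus error in a query, which group of agents is asking. It extends to bounded-degree expanders with uniform weights. The upper bound is attained by adding dual acceleration to `Network-DANE`. For sufficiently similar quadratic losses the dependence on $\kappa$ disappears, so quadratics are not the worst case.

## 1 Introduction

Communication is often the dominant cost of training a model across many machines, and similarity between the local data sets is one of the main ways to reduce it. In the *master/slave* setting the benefit is complete. Suppose the local Hessians differ from the global one by at most $\beta$, and $\beta$ is a small multiple of the strong convexity parameter $\sigma$. Then DANE [SSZ14] needs $O(\log(1/\varepsilon))$ rounds, however large the smoothness parameter $L$ is.

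In the *network* setting, exact averages are replaced by multiplications with a mixing matrix of rate $\alpha_0<1$. Li, Cen, Chen and Chi [LCCC20] transferred DANE and SVRG to this setting by gradient tracking and extra averaging. For $\beta\le\sigma/200$ and $\kappa=L/\sigma$, their Theorem 5 with Chebyshev mixing gives
$$O\left(\log\kappa\cdot\frac{\log(1/\varepsilon)}{\sqrt{1-\alpha_0}}\right)\tag{1}$$
rounds. The logarithm arises because a disagreement of size $\eta$ between parameters can cause a disagreement of size $L\eta$ between gradients. It persists in later work [SSD22, TSCG22, TJRS25]. We ask whether a better algorithm of the same kind can avoid it.

### 1.1 Our Contributions

We show that (1) can be improved by a factor of order $\log\log\kappa$, and no further. More generally, let $\beta\le\sigma$ and $\Lambda=\log(L/\beta)$. When $L/\beta$ exceeds a fixed polynomial in $1/(1-\alpha_0)$, the optimal round complexity of gossip algorithms is
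$$\Theta\left(\frac{\Lambda}{\log(\Lambda\sigma/\beta)}\cdot\frac{\log(1/\varepsilon)}{\sqrt{1-\alpha_0}}\right).\tag{2}$$

**Lower bounds.** Theorem 1 proves the lower half of (2). It allows any number of vectors per round and any number of local gradient evaluations and exact local solves. The restriction is that all agents apply the same linear operations. The hard network has diameter $O((1-\alpha_0)^{-1/2})$, so the extra factor is not travel time. Theorem 2 gives a bound of the same kind on sparse graphs with uniform weights.

**Algorithmic developments.** Theorem 3 attains (2). An iteration already pays for about $\Lambda$ averaging steps, so it can run about $\Lambda$ accelerated dual steps at the same order of cost. These improve its contraction factor from $\beta/\sigma$ to $\beta/(\sigma\Lambda)$. Theorem 4 shows that sufficiently similar quadratic losses need no factor depending on $\kappa$.

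| Result | Loss functions | Factor multiplying $\log(1/\varepsilon)/\sqrt{1-\alpha_0}$ |
|---|---|---|
| `Network-DANE`, `Network-SARAH` [LCCC20] | Quadratic | $O(\log\kappa)$ |
| **Theorem 4** | Quadratic | $O(1)$ |
| `Network-DANE` [LCCC20] | Strongly convex | $O(\kappa\log\kappa)$ |
| `Network-SVRG` [LCCC20], SONATA [SSD22], Accelerated SPDO [TJRS25] | Strongly convex | $O(\log\kappa)$ |
| **Theorem 3** | Strongly convex | $O(\log\kappa/\log\log\kappa)$ |
| Lower bound [TSCG22] | Strongly convex | $\Omega(1)$ |
| **Theorem 1** (gossip algorithms) | Strongly convex | $\Omega(\log\kappa/\log\log\kappa)$ |

*Table 1: Communication complexity for $\beta=\sigma/200$ and large $\kappa$.*

### 1.2 Related Work

SONATA [SSD22] exploits similarity for general strongly convex losses. Its accelerated versions [TSCG22, TJRS25] achieve the dependence $\sqrt{\beta/\sigma}$ for large $\beta$. All of these guarantees contain a logarithm of $L$. Our algorithm combines their form of gradient tracking with the accelerated dual methods of [SBB+17, ULGN17]. Both ingredients are known, and the gain comes from balancing their costs.

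Arjevani and Shamir [AS15] proved an $\Omega(\sqrt{\beta/\sigma}\log(1/\varepsilon))$ bound by splitting Nesterov's chain [Nes04] between two groups of machines. Tian et al. [TSCG22] added the factor $(1-\alpha_0)^{-1/2}$ by separating the groups along a path, following [SBB+17]. Their instances are quadratic, and the bounds do not grow with $L$. Logarithmic lower bounds were recently obtained for problems parametrized by the global condition number [KKRY26, YK26]. There, a few distant agents have far larger curvature than the average, which our homogeneity assumption excludes.

Our construction borrows the nonsmooth alternating chain of [AS15] and uses smooth gates in the spirit of [CDHS20]. Its use of symmetry is reminiscent of impossibility proofs for anonymous networks [Ang80]. The algorithm class is essentially the stacked span model of [SCKR22], with local computation made free. The new step is to make almost identical losses behave like unrelated ones by reading the consensus error.

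**Paper organization and notations.** Section 2 states the problem and the algorithm class. Section 3 presents the lower bounds, Section 4 presents the matching algorithm, and Section 5 concludes. Proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_k$ for standard basis vectors, and $c,C$ for positive absolute constants that may change from line to line.

## 2 Problem Formulation and Preliminaries

### 2.1 Network-Distributed Optimization

Agent $j\in\{1,\dots,n\}$ holds a loss $f_j:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $x^\star$ of $f=\frac1n\sum_jf_j$.

**Assumption 1** (strongly convex and homogeneous losses). Each $f_j$ is twice continuously differentiable. For all $x$ and $j$,
$$\sigma I\preceq\nabla^2f_j(x)\preceq LI,\qquad\|\nabla^2f_j(x)-\nabla^2f(x)\|\le\beta,$$
where $\sigma>0$ and $0<\beta\le L$.

Boldface letters denote stacked vectors $\mathbf x=(x_1,\dots,x_n)$, with norm $\|\mathbf x\|_n^2=\frac1n\sum_j\|x_j\|^2$. Let $\nabla F(\mathbf x)=(\nabla f_j(x_j))_j$ and $\mathbf x^\star=(x^\star,\dots,x^\star)$. All agents start at the origin. We call $\mathbf x$ *$\varepsilon$-accurate* if
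$$\|\mathbf x-\mathbf x^\star\|_n\le\varepsilon\Delta_0,\qquad\Delta_0:=\|\nabla F(\mathbf 0)\|_n/\sigma.$$
Strong convexity gives $\|x^\star\|\le\Delta_0$.

### 2.2 Preliminaries

**Mixing.** A mixing matrix $W=[w_{ij}]$ is symmetric, is supported on the edges of the network and the diagonal, and satisfies $W\mathbf 1=\mathbf 1$. Its mixing rate is $\|W-J\|$, where $J=\frac1n\mathbf 1\mathbf 1^\top$. We assume this rate is at most $\alpha_0<1$, and write $(W\mathbf x)_j=\sum_iw_{ji}x_i$.

For $\eta\in(0,1/2]$, Chebyshev acceleration [SBB+17] provides a polynomial $W_\eta$ in $W$ such that
$$W_\eta\mathbf 1=\mathbf 1,\qquad\|W_\eta-J\|\le\eta,\qquad\deg W_\eta=O\left(\frac{\log(1/\eta)}{\sqrt{1-\alpha_0}}\right).\tag{3}$$

**Gossip algorithms.** Call a linear subspace $\mathcal H\subseteq\mathbb R^{nd}$ *locally closed* if $\nabla F(\mathcal H)\subseteq\mathcal H$.

**Definition 1.** Let $\mathcal H_0$ be the smallest locally closed subspace. Let $\mathcal H_{t+1}$ be the smallest locally closed subspace containing $\mathcal H_t+W\mathcal H_t$. A *gossip algorithm* is a method whose output after $t$ communication rounds lies in $\mathcal H_t$.

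The coefficients of the linear combinations may be random, and may even depend on the whole instance. Exact local solves are included. To see this, take $\mathbf w\in\mathcal H_t$ and $\mu\ge0$, and minimize
$$\sum_j\left[f_j(x_j)+\tfrac\mu2\|x_j\|^2-\langle w_j,x_j\rangle\right]$$
over $\mathcal H_t$. The gradient at the minimizer lies both in $\mathcal H_t$ and in its orthogonal complement, so it vanishes. Hence the unconstrained minimizer belongs to $\mathcal H_t$.

The class therefore contains `Network-DANE`, SONATA, SPDO, their accelerated versions, and the dual methods of [SBB+17]. It also contains `Network-SVRG/SARAH` when every sample at agent $j$ has loss $f_j$ and the agents return the same inner iterate, such as the last one.

## 3 Lower Bounds: Construction and Guarantees

### 3.1 Construction Development

Standard lower bounds give the odd links of a chain to one group of agents and the even links to another. If the links are $\beta$-smooth with $\beta\le\sigma$, the solution decays by a constant factor per link. A chain of nearly nonsmooth links loses only a polynomial in its length. Such links cannot simply be divided among the agents, because the difference of any two losses must have a small Hessian. We resolve this in three steps.

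- **A common chain.** Every agent receives all the kinks of a nearly nonsmooth chain. A tiny shift of the kinks, together with a linear term, determines which links an agent can cross.
- **Tags.** An auxiliary block of variables is revealed to each agent in a private direction. Gossip shrinks the differences between these directions, but needs about $\Lambda/\sqrt{1-\alpha_0}$ rounds to make them polynomially small in $\beta/L$. Until then, the common part of the loss can read the agent's group from its query and apply that group's shift. Only the common part needs large curvature.
- **Renewal.** Completing a chain of length about $\Lambda$ releases fresh tags and a fresh chain. Their scale is smaller by a polynomial in $\beta/(\sigma\Lambda)$.

### 3.2 Lower Bound for General Mixing Rates

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\beta\le\sigma\le L/6$, $\alpha_0\in[3/4,1)$ and $\Lambda=\log(L/\beta)$. Suppose that*
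$$L/\beta\ge C(1-\alpha_0)^{-6},\qquad0<\varepsilon\le\left(\frac{\beta}{\sigma\Lambda}\right)^{12}.$$
*Then there exist a nonnegative mixing matrix of rate at most $\alpha_0$ on $O(\Lambda^2(1-\alpha_0)^{-3/2})$ agents, and $C^\infty$ losses obeying Assumption 1, for which every gossip algorithm needs at least*
$$c\cdot\frac{\Lambda}{\log(\Lambda\sigma/\beta)}\cdot\frac{\log(1/\varepsilon)}{\sqrt{1-\alpha_0}}$$
*rounds to reach $\varepsilon$-accuracy.*

In particular, no gossip algorithm has a linear rate that depends only on $\beta/\sigma$ and $\alpha_0$. For $\beta\asymp\sigma$ and constant $\alpha_0$, this failure already occurs with $O(\log^2\kappa)$ agents.

**Remark 1** (scope). The proof also allows agent-dependent coefficients that respect the symmetry of the instance. This covers step sizes and stopping times that each agent computes, by a common deterministic rule, from its own loss values and the inner products of its own vectors. It does not cover coefficients that break the symmetry through identifiers or independent randomness. Remark 3 shows that some restriction is necessary.

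### 3.3 Extension to Sparse Networks

The effect does not rely on specially designed weights.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider a connected, bipartite, vertex-transitive graph with $n$ vertices, degree $d_{\mathcal G}$, adjacency matrix $A_{\mathcal G}$ and finite girth $g\ge8$. Let $W=\frac12(I+A_{\mathcal G}/d_{\mathcal G})$. Suppose that $0<\beta\le\sigma\le L/6$, $L/\beta\ge Cn^7$ and $0<\varepsilon\le(\beta/(C\sigma g))^8$. Then there are $C^\infty$ losses obeying Assumption 1 for which every gossip algorithm needs at least*
$$c\cdot\frac{g\log(1/\varepsilon)}{\log(g\sigma/\beta)}$$
*rounds to reach $\varepsilon$-accuracy.*

The bipartite $6$-regular Ramanujan graphs of [LPS88] are connected Cayley graphs of girth $\Omega(\log n)$, and their eigenvalues other than $\pm6$ have modulus at most $2\sqrt5$. Thus $W$ has mixing rate below $0.88$. With $\log n\asymp\Lambda$, Theorem 2 gives the order (2) on these graphs.

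## 4 Matching the Lower Bound with Dual Acceleration

For a stacked vector $\mathbf c$, define the local solve
$$\mathsf X(\mathbf c)_j=\arg\min_x\{f_j(x)-\langle c_j,x\rangle\}.$$

> **Algorithm 1: `Network-DANE` with dual acceleration**
>
> **Input:** mixing accuracy $\eta$ and number of dual steps $S\ge0$. Set $\mathbf x^{(0)}=\mathbf c^{(0)}=\mathbf 0$.
>
> For $t=1,2,\dots$:
>
> 1. *Extra averaging:* $\mathbf y^{(t)}=W_\eta\mathbf x^{(t-1)}$.
> 2. *Gradient tracking:* $\mathbf c^{(t)}=W_\eta\mathbf c^{(t-1)}+(I-W_\eta)\nabla F(\mathbf y^{(t)})$.
> 3. *Dual acceleration:* set $\mathbf u_0=\mathbf u_{-1}=\mathbf c^{(t)}$. For $k=1,\dots,S$, compute
> $$\mathbf w_k=\mathbf u_{k-1}+\tfrac{k-2}{k+1}(\mathbf u_{k-1}-\mathbf u_{k-2}),\qquad\mathbf u_k=\mathbf w_k-\tfrac{2\sigma}3(I-W_{1/2})\mathsf X(\mathbf w_k).$$
> 4. *Local solve:* $\mathbf x^{(t)}=\mathsf X(\mathbf u_S)$.

The vector $\nabla F(\mathbf y^{(t)})-\mathbf c^{(t)}$ is the usual estimate of the global gradient. For $S=0$, the method is unregularized `Network-DANE`, except that the gradient increment is mixed as well, as in [SSD22, TJRS25].

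**Theorem 3** (strongly convex losses). *Under Assumption 1, let $S\ge1$ and $\eta=\beta/(2LS)$. Each iteration of Algorithm 1 uses $O((S+\Lambda)/\sqrt{1-\alpha_0})$ rounds, and*
$$\|\mathbf x^{(t)}-\mathbf x^\star\|_n\le\left(\frac{16\beta}{\sigma S}\right)^t\Delta_0.$$

The choice $S=\lceil16\Lambda\rceil$ gives a contraction factor of at most $\beta/(\sigma\Lambda)$. Combining this with Theorem 1 gives the main conclusion.

**Corollary 1.** *Under the conditions of Theorem 1, the optimal worst-case number of rounds for gossip algorithms is (2).*

**Theorem 4** (quadratic losses). *Suppose that Assumption 1 holds, the losses are quadratic, and $\beta\le\sigma/5$. Then Algorithm 1 with $S=0$ and $\eta=1/10$ satisfies $\|\mathbf x^{(t)}-\mathbf x^\star\|_n\le2(0.54)^t\Delta_0$. For $\varepsilon\le1/2$, it therefore needs $O(\log(1/\varepsilon)/\sqrt{1-\alpha_0})$ rounds.*

Theorem 4 follows from the familiar affine invariance of Newton-type methods. It explains why quadratic instances cannot detect the dependence on $\kappa$ in this regime.

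**Remark 2** (larger $\beta$). The factor $\log\kappa/\log\log\kappa$ remains sharp for $\sigma\le\beta\le\sigma\sqrt{\log\kappa}$. For the lower bound, use the instance with $\beta=\sigma$. For the upper bound, take $S=\lceil16\log\kappa\rceil$.

**Remark 3** (gossip versus routing). The network in Theorem 1 has diameter $O((1-\alpha_0)^{-1/2})$, so a spanning tree computes an exact average in that many rounds. With exact averages in place of $W_\eta$ and $W_{1/2}$, and with $S=32$, the bound of Theorem 3 becomes $2^{-t}\Delta_0$. For $\beta\asymp\sigma$, routing thus beats every gossip algorithm on the same instance by a factor $\Omega(\log\kappa/\log\log\kappa)$. The per-agent span models of [AS15, SBB+17] permit routing, so they do not detect the difficulty of this instance.

## 5 Conclusions

For gossip algorithms on homogeneous data, the cost of extra averaging in [LCCC20] can be reduced by a factor of order $\log\log\kappa$ and no more. It vanishes for quadratic losses. Our bounds do not settle the case where $L/\beta$ is below a polynomial in $1/(1-\alpha_0)$, nor the sharp overhead for large $\beta/\sigma$. We have also not optimized local computation.

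## Appendix A. Proof of Theorem 1 and Theorem 2

We first isolate the property required of the network.

**Definition 2.** Let $K,D\ge1$ be integers and $\delta\in(0,1]$. A *$(K,D,\delta)$-tagging* of $W$ consists of the following objects, subject to condition (4) below.

- A group $\Gamma$ of permutations of the agents with $w_{\pi i,\pi j}=w_{ij}$ for all $\pi\in\Gamma$.
- A $\Gamma$-invariant partition of the agents into *types* $I_0,I_1,I_2$. Here $|I_1|=|I_2|=\nu n$ with $\nu\ge1/3$, the set $I_0$ may be empty, and $I_1,I_2$ are at graph distance at least $D$.
- A Euclidean space $Z$ with an orthogonal action of $\Gamma$, and *tags* $\tau_j\in Z$. They satisfy $\tau_{\pi j}=\pi\tau_j$, $\|\tau_j\|\le2$ and $\|\bar\tau\|\ge1$, where $\bar\tau=\frac1n\sum_j\tau_j$.

Call scalars $(\mu_j)_j$ *invariant* if $\mu_{\pi j}=\mu_j$ for all $\pi$ and $j$. Let $\mathcal Z_0$ consist of the vectors $(\mu_j\tau_j)_j$ with $\mu$ invariant. Let $\mathcal Z_{t+1}$ be spanned by $\mathcal Z_t$ and the vectors $(\mu_j(W\mathbf z)_j)_j$, with $\mathbf z\in\mathcal Z_t$ and $\mu$ invariant. Put $V_j=\{z_j:\mathbf z\in\mathcal Z_K\}$. For every $i\in I_1\cup I_2$, we require
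$$\operatorname{dist}(z,V_i)\ge\delta\|z\|\tag{4}$$
whenever $z=\bar\tau$, or $z\in V_j$ for an agent $j$ whose type differs from that of $i$.

Each $\mathcal Z_t$ is closed under multiplication by invariant scalars, and its members satisfy $z_{\pi j}=\pi z_j$. Consequently $V_{\pi j}=\pi V_j$.

The next three lemmas are proved in Appendices C, D and E.

**Lemma 1.** *There are absolute constants $C_1$ and $c_1\in(0,1]$ such that the following holds. Let $R\ge3$ be an integer and $K=(R-2)D$. Suppose that $W$ has a $(K,D,\delta)$-tagging, and that*
$$0<\beta\le\sigma,\qquad L\ge3\sigma+C_1\beta\sqrt R\,n^2/\delta^2.\tag{5}$$
*Put $q=c_1(\beta/(\sigma R))^2$. For every integer $N\ge1$, there are $C^\infty$ losses obeying Assumption 1 such that*
$$\|x_j-x^\star\|\ge q^N\Delta_0/4>0\qquad\text{for all }t<NK,\ \mathbf x\in\mathcal H_t\text{ and }j.$$

**Lemma 2.** *For all integers $K,D\ge1$, there is a nonnegative mixing matrix with rate at most $1-1/(4D^2)$, diameter at most $3D$, and $n\le192DK^2$ agents. It has a $(K,D,\delta)$-tagging with $\delta=e^{-3K/D}/(16K)^2$.*

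**Lemma 3.** *The matrix $W$ of Theorem 2 has a $(\lfloor g/7\rfloor,1,n^{-2})$-tagging.*

Suppose Lemma 1 applies and $\varepsilon\le q^4$. Put $\chi_0=\log(1/\varepsilon)/\log(1/q)\ge4$ and $N=\lceil\chi_0/2\rceil$. Then $N+1<\chi_0$. Since $q\le1/4$, we get $q^N/4\ge q^{N+1}>\varepsilon$. The number of rounds required is therefore at least
$$NK\ge\frac{K\log(1/\varepsilon)}{2\log(1/q)}.\tag{6}$$

### A.1 Proof of Theorem 1

Take $D=\lfloor1/(2\sqrt{1-\alpha_0})\rfloor\ge1$, $R=\lfloor\Lambda/50\rfloor$ and $K=(R-2)D$. The matrix of Lemma 2 then has mixing rate at most $\alpha_0$ and the stated size. Moreover,
$$\sqrt R\,n^2/\delta^2\le CD^{10}R^9e^{6R}\le CD^{10}e^{7R}\le C(L/\beta)^{5/6+7/50}.$$
The last exponent is below one. So if the constant in Theorem 1 is large enough, the second term in (5) is at most $L/2$. Since $3\sigma\le L/2$, condition (5) holds.

A large constant also ensures $R\ge4$ and $q\ge(\beta/(\sigma\Lambda))^3$. Hence $\varepsilon\le q^4$, $\log(1/q)\le3\log(\Lambda\sigma/\beta)$ and $K\ge c\Lambda/\sqrt{1-\alpha_0}$. The claim follows from (6). ∎

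### A.2 Proof of Theorem 2

Take $D=1$, $K=\lfloor g/7\rfloor\ge g/14$ and $R=K+2\le g\le n$. Lemma 3 gives $\sqrt R\,n^2/\delta^2\le n^7$, so (5) holds. Also $q\ge(\beta/(C\sigma g))^2$, which gives $\varepsilon\le q^4$ and $\log(1/q)=O(\log(g\sigma/\beta))$. Apply (6). ∎

## Appendix B. Proof of Theorem 3 and Theorem 4

Let $\mathcal N=\{\mathbf c:\sum_jc_j=0\}$ and $\mathbf c^\star=\nabla F(\mathbf x^\star)\in\mathcal N$. All the vectors $\mathbf c^{(t)}$, $\mathbf u_k$ and $\mathbf w_k$ lie in $\mathcal N$. Define the primal and dual errors
$$\mathsf p_t=\|\mathbf x^{(t)}-\mathbf x^\star\|_n,\qquad\mathsf d_t=\|\mathbf c^{(t)}-\mathbf c^\star\|_n.$$
Since $\nabla f_j-\nabla f$ is $\beta$-Lipschitz,
$$\mathsf p_0\le\Delta_0,\qquad\mathsf d_0\le\|(I-J)\nabla F(\mathbf 0)\|_n+\beta\|x^\star\|\le(\sigma+\beta)\Delta_0.\tag{7}$$

### B.1 Gradient estimation error

Step 2 of the algorithm gives
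$$\mathbf c^{(t)}-\mathbf c^\star=W_\eta(\mathbf c^{(t-1)}-\mathbf c^\star)+(I-W_\eta)(I-J)\big(\nabla F(\mathbf y^{(t)})-\nabla F(\mathbf x^\star)\big).$$
Add and subtract $\nabla F(J\mathbf x^{(t-1)})$ in the last factor. Smoothness and (3) give
$$\|\nabla F(\mathbf y^{(t)})-\nabla F(J\mathbf x^{(t-1)})\|_n\le L\eta\,\mathsf p_{t-1}.$$
Homogeneity gives
$$\|(I-J)(\nabla F(J\mathbf x^{(t-1)})-\nabla F(\mathbf x^\star))\|_n\le\beta\,\mathsf p_{t-1}.$$
Therefore
$$\mathsf d_t\le\eta\,\mathsf d_{t-1}+(1+\eta)(L\eta+\beta)\,\mathsf p_{t-1}.\tag{8}$$

### B.2 Convergence error

The function $\Psi(\mathbf c)=\frac1n\sum_jf_j^*(c_j)$ is convex and $1/\sigma$-smooth for $\|\cdot\|_n$, with gradient $\mathsf X$. Its minimizer on $\mathcal N$ is $\mathbf c^\star$, because $\mathsf X(\mathbf c^\star)=\mathbf x^\star$ is orthogonal to $\mathcal N$.

On $\mathcal N$, the matrix $G=I-W_{1/2}$ has eigenvalues in $[1/2,3/2]$. Equip $\mathcal N$ with the inner product $\langle\cdot,G^{-1}\cdot\rangle_n$. Then $\Psi$ has gradient $G\mathsf X$ and is $3/(2\sigma)$-smooth, and Step 3 is Nesterov's method with step size $s=2\sigma/3$.

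For a convex $1/s$-smooth function, $S$ steps of this method leave an objective gap of at most $2r^2/(s(S+1)^2)$, where $r$ is the initial distance to a minimizer (see [SBC16]). Here $r^2\le2\mathsf d_t^2$. Together with co-coercivity of $\mathsf X$, this yields
$$\frac\sigma2\mathsf p_t^2\le\Psi(\mathbf u_S)-\Psi(\mathbf c^\star)\le\frac{6\mathsf d_t^2}{\sigma(S+1)^2},\qquad\text{so}\qquad\mathsf p_t\le\frac{4\mathsf d_t}{\sigma S}\quad(t\ge1).\tag{9}$$

### B.3 Proof of Theorem 3

For $\eta=\beta/(2LS)$, we have $(1+\eta)(L\eta+\beta)\le3\beta$ and $\eta(\sigma+\beta)\le\beta$. So (7) and (8) give $\mathsf d_1\le4\beta\Delta_0$. For $t\ge2$, (8) and (9) give
$$\mathsf d_t\le\left(\eta+\frac{12\beta}{\sigma S}\right)\mathsf d_{t-1}\le\frac{16\beta}{\sigma S}\mathsf d_{t-1}.$$
One more use of (9) proves the error bound. The round count follows from (3). ∎

### B.4 Proof of Theorem 4

For $S=0$, the algorithm commutes with invertible linear changes of variable. Use the variable $H^{1/2}x$, where $H=\nabla^2f$, and mark the new quantities with primes. The new local Hessians are within $1/5$ of $I$, so we may take $(\sigma',L',\beta')=(0.8,1.2,0.2)$.

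Since $\mathsf X$ is $1/\sigma'$-Lipschitz, $\mathsf p'_t\le1.25\,\mathsf d'_t$ for $t\ge1$. Inequality (8) reads $\mathsf d'_t\le0.1\,\mathsf d'_{t-1}+0.352\,\mathsf p'_{t-1}$. With (7), this gives $\mathsf d'_t\le0.54^t\Delta'_0$. Finally, $\mathsf p_t\le\mathsf p'_t/\sqrt\sigma$ and $\Delta'_0\le1.25\sqrt\sigma\,\Delta_0$, which prove the claim. ∎

## Appendix C. Proof of Lemma 1

We define the losses, verify Assumption 1, locate the minimizer, and then bound the progress of any gossip algorithm.

### C.1 The losses

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\phi(t)=\int_{-\infty}^t\psi$. Then $\phi$ is convex, nonnegative and nondecreasing, and $t-2\le\phi(t)\le\max\{t,0\}$. Fix also a compactly supported $C^\infty$ function $\omega$ with $\omega(t)=t$ on $[-1,1]$.

**The chain.** For $w\in\mathbb R^R$, let
$$\Phi(w)=\sum_{l=2}^R\phi\big(\phi(w_l)-w_{l-1}\big).$$
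This function is convex and nonnegative, and $\Phi(t\mathbf 1)=0$ for $t\ge0$. Its partial derivatives are
$$\partial_l\Phi(w)=\psi\big(\phi(w_l)-w_{l-1}\big)\psi(w_l)-\psi\big(\phi(w_{l+1})-w_l\big),\tag{10}$$
where the first term is absent for $l=1$ and the second for $l=R$. Thus $|\partial_l\Phi|\le1$ and $\nabla\Phi(0)=0$. The Hessian is tridiagonal with bounded entries, so $\|\nabla^2\Phi\|\le C$.

Define the shifts
$$\xi^{0}=0,\qquad\xi^{1}=4\sum_{l\text{ odd}}e_l,\qquad\xi^{2}=4\sum_{l\text{ even}}e_l,$$
and write $\xi_j=\xi^s$ for $j\in I_s$. At $\xi^1$ or $\xi^2$, the $l$th summand of $\Phi$ has gradient $e_l-e_{l-1}$ if the $l$th coordinate equals $4$, and gradient zero otherwise. Hence $\nabla\Phi(\xi^1)+\nabla\Phi(\xi^2)=e_R-e_1$.

For $\theta\in[0,1]$, put $\zeta_j(\theta)=\nabla\Phi(\theta\xi_j)+\nu\theta e_1$. Then
$$\zeta_j(0)=0,\qquad\frac1n\sum_j\zeta_j(1)=\nu e_R,\qquad\|\zeta_j'\|,\ \|\zeta_j''\|\le C\sqrt R.\tag{11}$$

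**Reading the tags.** For $z\in Z\setminus\{0\}$ and $s\in\{1,2\}$, let
$$\chi_s(z)=1-\prod_{i\in I_s}\psi\left(\frac{3\operatorname{dist}(z,V_i)}{\delta\|z\|}\right),\qquad\chi(z)=\chi_1(z)\xi^1+\chi_2(z)\xi^2.$$
The map $\chi$ is smooth and $\Gamma$-invariant. Near a nonzero point of $V_j$, the factor with $i=j$ vanishes. By (4), every factor whose type differs from that of $j$ equals one there. Near a nonzero multiple of $\bar\tau$, all factors equal one. Therefore
$$\chi\equiv\xi_j\text{ near each point of }V_j\setminus\{0\},\qquad\chi\equiv0\text{ near }3\bar\tau.\tag{12}$$

**One block.** Put $h=\delta^2/(Rn^2)$. For $z\in Z$ and $v\in\mathbb R^R$, define the gate $\theta(z,v)=\psi(\|z\|)(1-\psi(\|v\|))$, and let
$$A(z,v)=h\,\Phi\big(v/h+\theta(z,v)\chi(z)\big),\qquad B_j(z,v)=-\big\langle\zeta_j(\theta(z,v)),v\big\rangle.$$
The gate vanishes for $\|z\|\le1$, so $\theta\chi$ extends smoothly by zero to $z=0$. Note that $A$ does not depend on the agent.

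**All blocks.** For a small absolute constant $c_0<1/12$, set
$$b=\frac{c_0\beta}{\sigma\sqrt R},\qquad q=\frac{b^2}{18R}.$$
This is the $q$ of the lemma, with $c_1=c_0^2/18$. The variable is $x=(z_p,v_p)_{p=0}^N$ with $z_p\in Z$ and $v_p\in\mathbb R^R$. Write $\hat z_p=q^{-p}z_p$ and $\hat v_p=q^{-p}v_p$. Let $s_0=3$, and let $s_p=bq^{-p}\langle e_R,v_{p-1}\rangle$ for $p\ge1$. Define
$$f_j(x)=\sigma\|x\|^2+2\sigma\sum_{p=0}^Nq^{2p}\left[bA(\hat z_p,\hat v_p)+bB_j(\hat z_p,\hat v_p)-\frac3b\psi(s_p)\,\omega\big(b\langle\tau_j,\hat z_p\rangle\big)\right].\tag{13}$$
We call the last term in the bracket the *$p$th source*.

### C.2 Smoothness, strong convexity and homogeneity

The function $y\mapsto\psi(\|y\|)$ has first and second derivatives bounded independently of the dimension. So does $z\mapsto z/\|z\|$ on $\|z\|\ge1/2$. Also, $\operatorname{dist}(z,V_i)$ is the norm of an orthogonal projection of $z$. On $\|z\|\ge1/2$, each factor in $\chi_s$ thus has gradient at most $C/\delta$ and Hessian at most $C/\delta^2$.

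There are at most $n$ factors, all with values in $[0,1]$. Hence $\vartheta_s=\theta\chi_s$ satisfies, everywhere,
$$\|\nabla\vartheta_s\|\le Cn/\delta,\qquad\|\nabla^2\vartheta_s\|\le Cn^2/\delta^2.$$

Let $\mathcal J$ be the Jacobian of $w=v/h+\vartheta_1\xi^1+\vartheta_2\xi^2$. Then $\|\mathcal J\|\le1/h+C\sqrt R\,n/\delta\le C/h$, and
$$\nabla^2A=h\,\mathcal J^\top\nabla^2\Phi(w)\mathcal J+h\sum_{s=1}^2\langle\nabla\Phi(w),\xi^s\rangle\nabla^2\vartheta_s.$$
The first term is positive semidefinite with norm at most $C/h$. The second has norm at most $ChRn^2/\delta^2=C$. Thus
$$-CI\preceq\nabla^2A\preceq(C/h)I.$$

Next, write $\tilde\zeta=(0,\zeta_j'(\theta))$. Then
$$-\nabla^2B_j=\langle\zeta_j'',v\rangle\nabla\theta\nabla\theta^\top+\langle\zeta_j',v\rangle\nabla^2\theta+\nabla\theta\,\tilde\zeta^\top+\tilde\zeta\,\nabla\theta^\top.$$
The derivatives of $\theta$ are bounded and vanish for $\|v\|\ge2$. So (11) gives $\|\nabla^2B_j\|\le C\sqrt R$.

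In (13), the factor $q^{2p}$ cancels the rescaling when Hessians are taken. Including this factor, the $p$th source has Hessian of norm at most $Cb$, since $\psi$, $\omega$ and their derivatives are bounded and $\|\tau_j\|\le2$. Within each of the three families of terms, different values of $p$ involve disjoint variables. As $A$ is common to all agents, we obtain
$$\|\nabla^2f_j-\nabla^2f\|\le C\sigma b\sqrt R,$$
$$(2\sigma-C\sigma b\sqrt R)I\preceq\nabla^2f_j\preceq(2\sigma+C\sigma b\sqrt R+C\sigma b/h)I.$$
Choose $c_0$ so small that $C\sigma b\sqrt R\le\beta\le\sigma$. Since $\sigma b/h=c_0\beta\sqrt R\,n^2/\delta^2$, Assumption 1 follows from (5).

### C.3 The minimizer

Let $v^\circ$ minimize
$$\Upsilon(v)=\tfrac12\|v\|^2+bh\Phi(v/h)-b\nu\langle e_R,v\rangle.$$
Compare with $v=(b\nu/R)\mathbf 1$ and use $\Phi\ge0$. This gives
$$\tfrac12\|v^\circ\|^2-b\nu\langle e_R,v^\circ\rangle\le-\frac{b^2\nu^2}{2R}.$$
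Consequently $\langle e_R,v^\circ\rangle\ge b/(6R)$ and $\|v^\circ\|\le2b\nu<1$.

Consider the point with $\hat z_p=3\bar\tau$ and $\hat v_p=v^\circ$ for all $p$. There we have $\|\hat z_p\|\ge3$, $s_p\ge3$ and $|b\langle\tau_j,\hat z_p\rangle|\le12b<1$. In a neighborhood of this point, therefore, $\theta\equiv1$, $\chi\equiv0$, $\psi(s_p)\equiv1$, and $\omega$ acts as the identity. By (11), in that neighborhood
$$f(x)=2\sigma\sum_pq^{2p}\left[\tfrac12\|\hat z_p\|^2-3\langle\bar\tau,\hat z_p\rangle+\Upsilon(\hat v_p)\right].$$
The point is stationary, so it equals $x^\star$.

The only nonzero component of $\nabla f_j(0)$ is $-6\sigma\tau_j$, in the variable $z_0$. Hence $6\le\Delta_0\le12$, and
$$\|z_N^\star\|\ge3q^N\ge q^N\Delta_0/4.\tag{14}$$

### C.4 Progress of a gossip algorithm

Let $I(k)=I_1$ for odd $k$ and $I(k)=I_2$ for even $k$. Using graph distance, define
$$t_k(j)=(k-2)D+\operatorname{dist}(j,I(k)),\qquad k_j(t)=\max\big(\{1\}\cup\{k\ge2:t_k(j)\le t\}\big).$$
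The numbers $k_j(t)$ are invariant and nondecreasing in $t$. For $0\le t<K$, they have three further properties.

- **(a)** $k_j(t)\le R-1$, because $t_k(j)\ge K$ for $k\ge R$.
- **(b)** If $w_{ij}\ne0$, then $k_i(t)\le k_j(t+1)$, because $t_k(j)\le t_k(i)+1$.
- **(c)** Coordinate $k_j(t)+1$ of $\xi_j$ is zero.

To prove (c), put $k=k_j(t)$ and suppose $j\in I(k+1)$. Then $t_{k+1}(j)=(k-1)D$. This is at most $t$: trivially if $k=1$, and because $t\ge t_k(j)\ge(k-2)D+D$ if $k\ge2$. This contradicts the maximality of $k$.

Let $\Gamma$ act on $x$ through the variables $z_p$, fixing the variables $v_p$. Then $f_{\pi j}(\pi x)=f_j(x)$. Call $\mathbf x$ *equivariant* if $x_{\pi j}=\pi x_j$ for all $\pi$ and $j$. Both $W$ and $\nabla F$ preserve equivariance.

Write $t=pK+t'$ with $0\le t'<K$ and $p<N$. Let $\mathcal S_t$ be the subspace of equivariant stacked vectors satisfying three conditions:

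1. All blocks after block $p$ vanish.
2. The stacked $z_p$ component lies in $\mathcal Z_{t'}$.
3. The $v_p$ component of agent $j$ is supported on its first $k_j(t')$ coordinates.

By (b) and the definition of $\mathcal Z_{t'+1}$, we have $\mathcal S_t+W\mathcal S_t\subseteq\mathcal S_{t+1}$ whenever $t+1<NK$. When $t'=K-1$, the constraints on block $p$ are simply dropped. It remains to show that $\mathcal S_t$ is locally closed. Fix $\mathbf x\in\mathcal S_t$ and an agent $j$.

**Blocks $p'>p$.** By (a) and condition 1, $s_{p'}=0$. So the $p'$th source vanishes in a neighborhood of $x_j$ and contributes to no gradient. The gate of block $p'$ also vanishes nearby. Since $\nabla\Phi(0)=0$, the gradient in block $p'$ is zero.

**Block $p$.** We have $\hat z_p\in V_j$. By (12), or because the gate vanishes near $\hat z_p=0$, the identity $\theta\chi=\theta\xi_j$ holds in a neighborhood. Therefore, for some scalar $a$,
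$$\nabla(A+B_j)=a\nabla\theta+\Big(0,\ \nabla\Phi(\hat v_p/h+\theta\xi_j)-\nabla\Phi(\theta\xi_j)-\nu\theta e_1\Big).\tag{15}$$
The two components of $\nabla\theta$ are multiples of $z_p$ and $v_p$, respectively.

It follows that the $z_p$ component of $\nabla f_j$ has the form $\mu_jz_p+\mu_j'\tau_j$. The two coefficients depend only on the type of $j$ and on its values of $\|z_p\|$, $\langle\tau_j,z_p\rangle$, $v_p$ and $s_p$. They are thus invariant, and condition 2 is preserved.

For condition 3, put $k=k_j(t')\ge1$. The two arguments of $\nabla\Phi$ in (15) agree beyond coordinate $k$. By (10), the partial derivatives agree for $l\ge k+2$. For $l=k+1$, the only term that involves coordinate $k$ carries the factor $\psi(w_{k+1})$. By (c), this factor is $\psi(0)=0$. So these partial derivatives agree as well, and condition 3 is preserved.

By induction, $\mathcal H_t\subseteq\mathcal S_t$ for all $t<NK$. Every agent therefore has $z_N=0$, and (14) completes the proof. ∎

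## Appendix D. Proof of Lemma 2

### D.1 The network

Let $m$ be the power of two with $8K<m\le16K$, and let $\gamma=1/(2D^2)$. Let $M$ be the transition matrix of the following walk on $\mathbb Z_m$. With probability $1-\gamma$, it takes a uniform step $\pm1$. With probability $\gamma$, it jumps to a uniform residue of the opposite parity. The matrix $M$ is symmetric and circulant, with eigenvalues
$$\lambda_0=1,\qquad\lambda_{m/2}=-1,\qquad\lambda_k=(1-\gamma)\cos(2\pi k/m)\ \text{ for the other }k.$$
On $Z=\mathbb R^m\otimes\mathbb R^m$, put $M_1=M\otimes I$ and $M_2=I\otimes M$.

The agents are pairs $(\ell,a)$, with a layer $\ell\in\{1,\dots,3D\}$ and a position $a\in\mathbb Z_m^2$ of prescribed parity:

| Layers | Type | $a\bmod2$ |
|---|---|---|
| $1,\dots,D$ | $I_1$ | $(1,0)$ |
| $D+1,\dots,2D$ | $I_0$ | $(0,0)$ |
| $2D+1,\dots,3D$ | $I_2$ | $(0,1)$ |

Thus $n=3Dm^2/4\le192DK^2$ and $\nu=1/3$.

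Let $Q=I-\frac14\mathcal L$, where $\mathcal L$ is the Laplacian of the path on the layers. Put $E_{\ell\ell}=M_1^2M_2^2$. For $\ell\ne\ell'$, let $E_{\ell\ell'}$ be $M_1$ if $\{\ell,\ell'\}=\{D,D+1\}$, $M_2$ if $\{\ell,\ell'\}=\{2D,2D+1\}$, and $I$ otherwise. Define
$$w_{(\ell,a),(\ell',a')}=Q_{\ell\ell'}E_{\ell\ell'}(a,a').$$
If $Q_{\ell\ell'}\neq0$ and $a$ is a position of layer $\ell$, then row $a$ of $E_{\ell\ell'}$ is supported on the positions of layer $\ell'$. Hence $W$ is symmetric, nonnegative and stochastic. Each layer is a clique, and edges join only equal or consecutive layers. The diameter is therefore at most $3D$, and $\operatorname{dist}(I_1,I_2)\ge D$.

### D.2 Mixing rate

On vectors that are constant within layers, $W$ acts as $Q$. The nontrivial eigenvalues of $Q$ are $1-\sin^2(\pi k/(6D))$ for $1\le k<3D$. They lie in $[0,1-1/(4D^2)]$, since $\sin(\pi/(6D))\ge1/(2D)$.

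The orthogonal complement consists of the vectors $y=(y_\ell)$ with zero sum in each layer. Extend $y_\ell$ by zero to $\mathbb Z_m^2$. It is orthogonal to the four characters with frequencies in $\{0,m/2\}^2$, so $\|E_{\ell\ell}y_\ell\|\le(1-\gamma)\|y_\ell\|$. Using $Q_{\ell\ell}\ge1/2$ and $\|E_{\ell\ell'}\|\le1$, we get
$$|y^\top Wy|\le\sum_{\ell,\ell'}Q_{\ell\ell'}\|y_\ell\|\|y_{\ell'}\|-\frac\gamma2\|y\|^2\le\left(1-\frac1{4D^2}\right)\|y\|^2.$$

### D.3 Separation on the cycle

For $r\in\mathbb Z_m$, let $\mathcal K_r=\{P(M)e_r:\deg P\le2K\}$. Let $\mathcal R_r$ be the space of vectors symmetric under reflection about $r$. It contains $\mathcal K_r$ and the indicators of both parity classes. We claim that, whenever $r-r'$ is odd,
$$\operatorname{dist}(y,\mathcal R_{r'})\ge\delta_0\|y\|\quad\text{for all }y\in\mathcal K_r,\qquad\delta_0:=\frac2me^{-3K/D}.\tag{16}$$

Translate so that $r'=0$. Write $y=P(M)e_r$ and $\Sigma=\sum_{k\ne0,m/2}P(\lambda_k)^2$. Members of $\mathcal R_0$ have real Fourier transforms. Taking imaginary parts of the transform of $y$ gives
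$$\operatorname{dist}(y,\mathcal R_0)^2\ge\frac1m\sum_kP(\lambda_k)^2\sin^2\frac{2\pi kr}m\ge\frac{16}{m^3}\Sigma.\tag{17}$$
For the last step, note that $r$ is odd and $m$ is a power of two. So $kr$ is a multiple of $m/2$ only for $k\in\{0,m/2\}$. For all other $k$, the sine has modulus at least $\sin(2\pi/m)\ge4/m$.

To control the two remaining eigenvalues, expand $P((1-\gamma)x)=\sum_{i=0}^{2K}c_iT_i(x)$ in Chebyshev polynomials. We have $\sum_{k\text{ odd}}\cos(2\pi ks/m)=0$ for integers $0<|s|<m/2$, and $4K<m/2$. Hence
$$\Sigma\ge\sum_{k\text{ odd}}\Big(\sum_ic_i\cos\frac{2\pi ik}m\Big)^2\ge\frac m4\sum_ic_i^2.$$
Since $1/(1-\gamma)\le1+2\gamma\le\cosh(2\sqrt\gamma)$, we have $|T_i(\pm1/(1-\gamma))|\le e^{4K\sqrt\gamma}\le e^{3K/D}$. Cauchy–Schwarz and $2K+1\le m/4$ then give $P(\pm1)^2\le e^{6K/D}\Sigma$. Therefore
$$\|y\|^2=\frac{\Sigma+P(1)^2+P(-1)^2}m\le\frac3me^{6K/D}\Sigma.$$
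Together with (17), this proves (16).

Equivalently, the product of the orthogonal projections onto $\mathcal K_r$ and $\mathcal R_{r'}$ has norm at most $\sqrt{1-\delta_0^2}$. This statement is symmetric in the two spaces. It is also unchanged when both are tensored with $\mathbb R^m$.

### D.4 The tagging

Let $\Gamma$ be the group of translations by $(2\mathbb Z_m)^2$, acting on positions and on $Z$. Its orbits on the agents are the layers. Let $u=\mathbf 1/m$, a unit vector in $Z$, and let $U=I+m\,uu^\top$. Define
$$\tau_{(\ell,a)}=Ue_a=e_a+u.$$
The tags are equivariant, $\|\tau_j\|\le2$, and $\langle\bar\tau,u\rangle\ge1$. The matrix $U$ commutes with $M_1$ and $M_2$, and $I\preceq U\preceq(m+1)I$.

Every member of $\mathcal Z_t$ has the form $z_{(\ell,a)}=UP_\ell(M_1,M_2)e_a$, where $P_\ell$ has degree at most $2t$ in each variable. This follows by induction from the identity
$$(W\mathbf z)_{(\ell,a)}=U\sum_{\ell'}Q_{\ell\ell'}P_{\ell'}(M_1,M_2)E_{\ell\ell'}e_a.$$
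Thus $U^{-1}V_{(\ell,a)}\subseteq\mathcal K_{a_1}\otimes\mathcal K_{a_2}$.

Let $i=(\ell,a)\in I_1$, so that $a_1$ is odd. An agent $j=(\ell',a')$ of another type has $a_1'$ even, and $U^{-1}V_j\subseteq\mathcal R_{a_1'}\otimes\mathbb R^m$. The vector $U^{-1}\bar\tau$ is a combination of indicators of parity classes, so it lies in $\mathcal R_0\otimes\mathbb R^m$. For $z\in V_j$ or $z=\bar\tau$, Section D.3 therefore gives
$$\operatorname{dist}(z,V_i)\ge\operatorname{dist}(U^{-1}z,U^{-1}V_i)\ge\frac{\delta_0}{m+1}\|z\|\ge\frac{e^{-3K/D}}{(16K)^2}\|z\|.$$
For $i\in I_2$, argue in the same way with the second coordinate. This proves (4). ∎

## Appendix E. Proof of Lemma 3

Put $K=\lfloor g/7\rfloor$. Let $I_1,I_2$ be the two sides of the graph and $I_0=\emptyset$, so that $\nu=1/2$ and $D=1$. Let $\Gamma$ be the group of automorphisms that preserve the sides. It is transitive on each side.

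Take $Z=\mathbb R^n$, $u=\mathbf 1/\sqrt n$, $U=I+\sqrt n\,uu^\top$ and $\tau_j=Ue_j=e_j+u$. These tags are equivariant, with $\|\tau_j\|\le2$ and $\|\bar\tau\|\ge1$.

As in Section D.4, members of $\mathcal Z_t$ have the form $z_j=UP(A_{\mathcal G})e_j$, where $P$ has degree at most $t$ and depends only on the side of $j$. Balls of radius $K$ are isomorphic to those of the regular tree. Hence every vector in $U^{-1}V_j$ is a function of the distance from $j$ that vanishes beyond distance $K$.

Let $i\ne j$. Take $y\in U^{-1}V_i$ and $y'\in U^{-1}V_j$, with values $a_r$ and $a_r'$ at distance $r$ from $i$ and $j$, respectively. Put $\eta=\|y-y'\|_\infty$ and $s=\operatorname{dist}(i,j)$. We claim that $\|y'\|_\infty\le(K+1)\eta$.

If $s>2K$, the supports are disjoint and the claim is immediate. Otherwise, extend the geodesic between $i$ and $j$ at either end by $r\le K$ non-backtracking steps. The extended path has length at most $3K<g/2$, so it is still a geodesic. Evaluating $y-y'$ at its new endpoint gives
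$$|a_r'|\le|a_{r+s}|+\eta,\qquad|a_r|\le|a'_{r+s}|+\eta.$$
Both sequences vanish beyond $K$, so the claim follows by iteration.

The same bound holds for the constant vector $y'=U^{-1}\bar\tau$, because $y$ vanishes at some vertex. In either case, $\|y'\|\le\sqrt n(K+1)\|y-y'\|$. Since $I\preceq U\preceq2\sqrt n\,I$, condition (4) holds with constant $1/(2n(K+1))$. This is at least $n^{-2}$, because $2(K+1)\le g\le n$. ∎
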